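\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbf R}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\ex}{\mathbb E}
\newcommand{\Prob}{\textnormal{Prob}}
\newcommand{\XC}{\mathcal X}
\newcommand{\YC}{\mathcal Y}
\newcommand{\CC}{\mathcal C}
\newcommand{\KC}{\mathcal K}
\newcommand{\UC}{\mathcal U}
\newcommand{\TC}{\mathcal T}
\newcommand{\PC}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Almost Sure Error Envelope of the\\ Stochastic Primal-Dual Hybrid Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the iterates of the stochastic primal-dual hybrid gradient method of Qiao, Lin, Qin and Lu stray from the solution of a strongly convex, compositely regularized problem. With primal steps $\beta_k$, a constant dual step $s$ and nondegenerate noise, the cluster set of $\sqrt{s/\beta_k}\,(x^k-x^*)$ is almost surely an explicit convex set, which lies within a bounded distance of the critical cone. No iterated logarithm appears, and the set depends neither on the noise nor on the curvature of the loss. The probability of leaving a neighborhood of the set is $O(\exp(-c/\sqrt{\beta_k}))$, and the order of this exponent is sharp. The results cover all polyhedral norms without any nondegeneracy condition on the solution, as well as group and nuclear norms under strict complementarity.

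The cluster set is governed by the integer relations among the singular values of the active part of the penalty matrix. It is discontinuous at a dense set of matrices, and an arbitrarily small perturbation can change the exact constant in the objective error by a power of the dimension. For the fused lasso, it distinguishes the constant runs whose length is a prime or a power of two.
\end{abstract}

\section{Introduction}
This paper concerns the regularized stochastic problem
\begin{equation}\label{prob}
\min_{x\in\XC}\ \Psi(x)=l(x)+r(Fx),\qquad l(x)=\ex[l(x,\xi)],\qquad r(z)=\max_{y\in\YC}\ip yz,
\end{equation}
where $\XC\subset\RR^d$ and $\YC\subset\RR^m$ are compact convex sets and $F\in\RR^{m\times d}$. The lasso, the fused lasso, graph-guided models and nuclear norm regularization all have this form.

Qiao, Lin, Qin and Lu \cite{Qiao} solve \eqref{prob} by a stochastic primal-dual hybrid gradient method (SPDHG). Its step sizes are unusual: the primal step $\beta_k$ tends to zero, while the dual step $s$ is an arbitrary constant. There is no extrapolation. They bound a Lagrangian gap of the averaged iterates with high probability. As one expects, their bounds grow with the noise level and with the required confidence.

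We ask how far the iterates themselves stray from the solution $x^*$. For smooth stochastic approximation the answer is the compact law of the iterated logarithm. The error, divided by $(\beta_k\log\sum_{j\le k}\beta_j)^{1/2}$, clusters on an ellipsoid determined by the Hessian and the noise covariance \cite{Pelletier,MP05}. We find that for SPDHG the logarithm, the Hessian and the covariance all disappear in the directions in which $\Psi$ has a kink. For example, if $F=I$ and $r=\lambda\|\cdot\|_1$, then
\begin{equation}\label{lasso}
\limsup_{k\to\infty}\sqrt{s/\beta_k}\,\bigl(\Psi(x^k)-\Psi(x^*)\bigr)=\lambda^2d-\|\nabla l(x^*)\|^2\qquad\text{almost surely},
\end{equation}
for every nondegenerate sub-Gaussian noise, however weak or strong.

The reason is that the rescaled primal error and the dual iterate form an oscillator, which turns much faster than the noise can move it. The noise feeds energy into the oscillator, and the projection onto $\YC$ removes energy whenever the dual iterate hits the boundary. An oscillation survives exactly when its whole orbit fits inside the dual set. Which orbits fit depends on the resonances among the frequencies.

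\textbf{Our contribution:} We define an explicit convex set $\UC$, the \emph{envelope}, and prove three kinds of results. First, the rescaled error is close to $\UC$ outside an event of probability $O(\exp(-c/\sqrt{\beta_k}))$, and the order of the exponent cannot be improved (Theorems \ref{thm:hp} and \ref{thm:sharp}). Second, $\UC$ is exactly the almost sure cluster set, which gives the exact constant in the almost sure rate of the objective error (Theorem \ref{thm:as}). Third, we compute $\UC$ for generic $\ell_1$ penalties and show that it depends discontinuously on $F$ (Theorems \ref{thm:l1} and \ref{thm:disc}). Applications include a threshold for sparsity recovery that needs no knowledge of the noise, and an arithmetic dichotomy for the fused lasso.

\textbf{Related work:} The deterministic method is due to Zhu and Chan \cite{ZhuChan}, and its tendency to cycle was shown in \cite{HeYouYuan}. Since \cite{Qiao}, high-probability bounds for other stochastic primal-dual methods have been obtained in \cite{Zhao,Laguel}, and last-iterate rates in \cite{Zheng}. These are upper bounds that grow with the noise level. They do not identify a cluster set or an exact almost sure constant.

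The closest exact results are the laws of the iterated logarithm in \cite{Pelletier,MP05} and the two-time-scale theory in \cite{MP06}. They require a smooth mean field with a stable linearization. Here the fast, dual block has no damping, and the projection determines the answer. For constrained and nonsmooth problems, \cite{DuchiRuan,DDJ} prove asymptotic normality for methods whose error normal to the active manifold is negligible. For the last iterate of SPDHG this component is not negligible, and it is what we describe. Averaging over fast rotations is used for unconstrained descent-ascent in \cite{AnLu}, and \cite{DSEG} proves central limit theorems for extragradient on bilinear problems. We know of no earlier stochastic approximation result with a nontrivial cluster set that is independent of the noise level.

Our definition of $\UC$ is guided by the theorem of Dafermos and Slemrod \cite{DS} that a contraction semigroup acts by isometries on its limit sets. The independence criterion used for the fused lasso goes back to Hemmer's study of the harmonic chain \cite{Hemmer}.

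\section{Problem Set-Ups}
\subsection{Assumptions}
Let $\delta^{k+1}=\nabla l(x^k,\xi^{k+1})-\nabla l(x^k)$. We write $\ex_k$ and $\Prob_k$ for conditioning on $\xi^1,\dots,\xi^k$, and $D_y$ for the diameter of $\YC$. Assumptions \ref{a1}--\ref{a3} are in force throughout.

\begin{assumption}\label{a1}
On $\XC$, the function $l$ is $\mu$-strongly convex and $\nabla l$ is $L$-Lipschitz. The minimizer $x^*$ of \eqref{prob} lies in the interior of $\XC$.
\end{assumption}

\begin{assumption}\label{a2}
For some $\sigma>0$, we have $\ex_k\delta^{k+1}=0$ and $\ex_k\exp(\|\delta^{k+1}\|^2/\sigma^2)\le\exp(1)$.
\end{assumption}

Let $\YC_*=\partial r(Fx^*)$ be the face of $\YC$ on which $\ip{\cdot}{Fx^*}$ is maximal. A \emph{multiplier} is a point $y\in\YC_*$ with $\nabla l(x^*)+F^\top y=0$. Multipliers exist but need not be unique. We fix one, $y^*$, in the relative interior of the set of multipliers.

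\begin{assumption}\label{a3}
One of the following holds.
\begin{enumerate}
\item[(P)] $\YC$ is a polytope.
\item[(Q)] $y^*$ lies in the relative interior of $\YC_*$ (strict complementarity), and for some $\kappa>0$,
\begin{equation}\label{growth}
\ip{Fx^*}{y^*-y}\ge\kappa\dist(y,\YC_*)^2\qquad\text{for all }y\in\YC.
\end{equation}
\end{enumerate}
\end{assumption}

Inequality \eqref{growth} also holds under (P). Indeed, its left side dominates a positive multiple of $\dist(y,\YC_*)$ at the vertices, hence on $\YC$ by convexity. It holds for group norms, because $\|y-e\|^2\le2(1-\ip ye)$ whenever $\|y\|\le\|e\|=1$. It holds for the nuclear norm by the same inequality, applied in the singular bases of $Fx^*$ to the rows and columns of $y$ that belong to nonzero singular values.

The last assumption is needed only to show that the envelope is filled.

\begin{assumption}\label{a4}
For some $\underline\sigma>0$, we have $\ex_k[\delta^{k+1}(\delta^{k+1})^\top]\succeq\underline\sigma^2I$ whenever $x^k$ lies in a fixed neighborhood of $x^*$.
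\end{assumption}

\subsection{The Envelope}
Put $\CC=\YC_*-y^*$ and $E=\operatorname{span}(\CC\cap-\CC)$. Then $\CC$ contains a ball of $E$ centered at $0$, of some radius $\rho>0$. Let $P$ be the orthogonal projector onto $E$, and write $z^\perp=z-Pz$ and $G=PF$. On $\RR^d\times E$ consider the oscillator
\begin{equation}\label{osc}
\dot a=-G^\top b,\qquad\dot b=Ga.
\end{equation}
Its flow $\Phi_\theta$ consists of orthogonal maps. Its orbits are almost periodic, and their nonzero frequencies are the nonzero singular values of $G$. We call an orbit \emph{admissible} if, for every $\theta\in\RR$,
\begin{equation}\label{adm}
b(\theta)\in\CC\qquad\text{and}\qquad\ip{Fa(\theta)}{z^\perp}\le0\quad\text{for all }z\in\CC.
\end{equation}
Under strict complementarity we have $\CC\subset E$, and the second condition is void. Let $\KC$ be the union of the admissible orbits. The envelope and its objective constant are
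\[
\UC=\{u:(u,v)\in\KC\text{ for some }v\},\qquad
\Gamma=\sup_{u\in\UC}\max_{z\in\CC}\ip z{Fu}.
\]
Both are determined by $F$, $\YC_*$ and $y^*$. We also use the critical cone
\[
\TC=\{u:\ip{Fu}z\le0\text{ for all }z\in\CC\}.
\]
It is contained in $\ker G$, with equality under strict complementarity. Lemma \ref{lem:geo} shows that $\UC$ is closed and convex, contains $\TC$, and lies within distance $D_y$ of $\TC$. It also shows that $\Gamma\le\|F\|D_y^2$, and that $\Gamma>0$ exactly when $G\ne0$.

\section{The Algorithm and Convergence Results}
\subsection{Algorithm}
Algorithm \ref{alg} is the method of \cite{Qiao}; $\Pi$ denotes Euclidean projection. Our results hold for every $s>0$ and each of the three step-size rules of that paper, which are listed in Table \ref{tab}. We study the rescaled errors
\[
u_k=\sqrt{s/\beta_k}\,(x^k-x^*),\qquad v_k=y^k-y^*.
\]

\begin{algorithm}[h]
\caption{SPDHG \cite{Qiao}}\label{alg}
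\begin{algorithmic}
\STATE Start from $x^0\in\XC$ and $y^0\in\YC$.
\FOR{$k=0,1,2,\dots$}
\STATE $y^{k+1}=\Pi_{\YC}(y^k+sFx^k)$.
\STATE $x^{k+1}=\Pi_{\XC}\bigl(x^k-\beta_{k+1}(\nabla l(x^k,\xi^{k+1})+F^\top y^{k+1})\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[h]
\caption{Step sizes, scale of the envelope, and probability of leaving its neighborhood.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
$\beta_k$&$\frac1{\sqrt k+L}$&$\frac1{\mu k+L}$&$\frac2{\mu(k+1)+2L}$\\\hline
Scale $\sqrt{\beta_k/s}\sim$&$s^{-1/2}k^{-1/4}$&$(s\mu k)^{-1/2}$&$(s\mu k/2)^{-1/2}$\\\hline
Probability&$O(\exp(-ck^{1/4}))$&\multicolumn{2}{c|}{$O(\exp(-c\sqrt k))$}\\\hline
\end{tabular}
\end{table}

\subsection{Confinement to the envelope with high probability}
\begin{theorem}\label{thm:hp}
For every $\varepsilon>0$ there are $M,c>0$ such that, for every $k$, with probability at least $1-M\exp(-c/\sqrt{\beta_k})$,
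\[
\dist\bigl((u_k,v_k),\KC\bigr)\le\varepsilon
\qquad\text{and}\qquad
\Psi(x^k)-\Psi(x^*)\le(\Gamma+\varepsilon)\sqrt{\beta_k/s}.
\]
\end{theorem}
The noise level enters only through $M$ and $c$. These constants come from a compactness argument and are not explicit. The dependence on $k$ is sharp.

\begin{theorem}\label{thm:sharp}
Suppose that $\TC\ne\RR^d$ and that $\delta^{k+1}$ is independent of the past, with a fixed centered nondegenerate Gaussian law. For every $\varepsilon>0$ there is $M$ such that $\Prob(\dist(u_k,\UC)>\varepsilon)\ge\exp(-M/\sqrt{\beta_k})$ for all large $k$.
\end{theorem}

\subsection{The almost sure cluster set}
\begin{theorem}\label{thm:as}
Under Assumption \ref{a4}, almost surely the set of cluster points of $(u_k)$ is exactly $\UC$, and
\[
\limsup_{k\to\infty}\sqrt{s/\beta_k}\,\bigl(\Psi(x^k)-\Psi(x^*)\bigr)=\Gamma.
\]
\end{theorem}
Thus, when $G\ne0$, the exact almost sure rate of the last iterate is $k^{-1/4}$ for the first rule and $k^{-1/2}$ for the other two. A larger fixed mini-batch changes neither the rate nor the constant. For comparison, the formal limit $s=\infty$ is the stochastic subgradient method, whose last iterate has expected error $O(\log k/k)$ with steps $1/(\mu k)$ \cite{ShamirZhang}.

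\subsection{Dependence on the penalty matrix}
In this subsection $r=\lambda\|\cdot\|_1$. Put $\lambda_j=\lambda-|y_j^*|$ and $J=\{j:\lambda_j>0\}$. Then $E=\RR^J$, and $G$ is the row submatrix $F_J$.

\begin{theorem}\label{thm:l1}
Assume strict complementarity, and let $F_J$ have independent rows and singular value decomposition $F_J=\sum_i\omega_iq_ip_i^\top$. Define
\[
\PC=\Bigl\{u:\ \sum_i|q_i(j)|\,|\ip{p_i}u|\le\lambda_j\ \text{ for all }j\in J\Bigr\}.
\]
\begin{enumerate}
\item[(a)] We have $\PC\subset\UC$, with equality if the $\omega_i$ are rationally independent.
\item[(b)] The inclusion is strict if $\sum_in_i\omega_i=0$ for integers $n_i$ with an odd sum, and some $j_0\in J$ that minimizes $\lambda_j$ has $q_i(j_0)\ne0$ for all $i$.
\end{enumerate}
\end{theorem}

The polyhedron $\PC$ involves only the singular vectors. Moving the singular values therefore leaves $\UC$ unchanged except at resonances, where it can jump.

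\begin{theorem}\label{thm:disc}
Let $l$ be minimized at $0\in\operatorname{int}\XC$, and let $F$ range over the invertible $d\times d$ matrices, with $d\ge2$.
\begin{enumerate}
\item[(a)] In the Hausdorff metric, $F\mapsto\UC(F)$ is continuous at almost every $F$ and discontinuous at a dense set of $F$.
\item[(b)] If $d$ is a power of two, then $\Gamma(I)=\lambda^2d$, whereas $\liminf_{F\to I}\Gamma(F)\le2\lambda^2d^{3/4}$.
\end{enumerate}
\end{theorem}

\section{Technical Proofs}
We use $M$ and $c$ for positive deterministic constants that may change from line to line. Set
\[
h_k=\sqrt{s\beta_k},\qquad\theta_k=\sum_{j<k}h_j,
\]
so that $s(x^k-x^*)=h_ku_k$. We call $\theta_j-\theta_i$ the \emph{duration} of the index interval $[i,j]$. For all three rules, $h_k$ decreases, $h_k\asymp k^{-1/4}$ or $h_k\asymp k^{-1/2}$, and $1/\beta_{k+1}-1/\beta_k\le\mu$ for large $k$. Hence, for large $k$,
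\begin{equation}\label{ratio}
1\le h_k/h_{k+1}\le1+\mu h_k^2/(2s).
\end{equation}

\subsection{Key lemmas}
Assumption \ref{a2} implies the standard bounds (see \cite{NJLS})
\begin{equation}\label{subg}
\ex_k\exp\ip w{\delta^{k+1}}\le\exp(\sigma^2\|w\|^2),\qquad
\ex_k\exp(t\|\delta^{k+1}\|^2)\le\exp(t\sigma^2),
\end{equation}
for $w$ determined by the past and $0\le t\le\sigma^{-2}$. We begin with the geometry. Part (b) below is a form of the Goldman--Tucker theorem.

\begin{lemma}\label{lem:geo}
\begin{enumerate}
\item[(a)] There is $c_0>0$ such that $c_0e\in F^\top\CC$ for every unit vector $e$ in the polar cone $\TC^\circ$.
\item[(b)] There is $u^\circ\in\TC$ with $\ip{Fu^\circ}z=\ip{Fu^\circ}{z^\perp}\le-\|z^\perp\|$ for all $z\in\CC$.
\item[(c)] An admissible orbit stays within distance $D_y$ of its mean $(\bar a,\bar b)$, and $\bar a\in\TC$.
\item[(d)] $\UC$ is closed and convex and contains $\TC$. Moreover $\Gamma\le\|F\|D_y^2$, and $\Gamma>0$ if and only if $G\ne0$.
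\end{enumerate}
\end{lemma}
\begin{proof}
(a) The cone $\TC^\circ$ is the closed cone generated by $F^\top\CC$. The set $F^\top\CC$ either is a polytope containing $0$ or has $0$ in its relative interior. In both cases it agrees with that cone near $0$.

(b) Under (Q) take $u^\circ=0$. Under (P), suppose that a vertex $z$ of $\CC$ has $\ip{Fu}z=0$ for all $u\in\TC$. By (a), $-F^\top z=tF^\top z'$ for some $t\ge0$ and $z'\in\CC$. With $z''=(z+tz')/(1+t)$, the point $y^*+z''$ is a multiplier. The choice of $y^*$ gives $-z''\in\RR_+\CC$. Then $-z=tz'-(1+t)z''\in\RR_+\CC$, so $z\in E$. Thus every vertex $z\notin E$ has some $u_z\in\TC$ with $\ip{Fu_z}z<0$. A large multiple of $\sum_zu_z$ satisfies the inequality at all vertices, hence on $\CC$ by convexity. The equality holds because $Gu^\circ=0$.

(c) The mean satisfies $G\bar a=0$, so averaging \eqref{adm} gives $\bar a\in\TC$. In singular bases of $G$, the orbit minus its mean is an orthogonal sum of circular motions, of radii $r_i$ say. The mean of $\|b(\theta)-b(\theta')\|^2$ over $\theta$ and $\theta'$ equals $\sum r_i^2$, which is therefore at most $D_y^2$.

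(d) The set $\KC$ is closed and convex, its second component lies in the compact set $\CC$, and it contains $\TC\times\{0\}$. This gives the first claim. The bound on $\Gamma$ follows from (c). If $G=0$, then $\UC=\TC$ and $\Gamma=0$. If $G\ne0$, then (b) shows that $(u^\circ+u,0)\in\KC$ whenever $\|u\|\le\min(\rho,1/\|F\|)$. Hence $\Gamma\ge\rho\|Gu\|$ for all such $u$.
\end{proof}

Next we rewrite the iteration. Put $\Delta_k=\dist(v_k,\CC)$, and define $\nu_k$ by
\[
v_{k+1}=v_k+h_kFu_k-\nu_k.
\]
The vector $\nu_k+sFx^*$ is normal to $\YC$ at $y^{k+1}$. Together with \eqref{growth}, this gives
\begin{equation}\label{dual}
\ip{\nu_k}z+s\kappa\Delta_{k+1}^2\le\ip{\nu_k}{v_{k+1}}\qquad\text{for all }z\in\CC.
\end{equation}
Let $\tilde u_{k+1}$ be the rescaled primal error before the projection onto $\XC$. Then
\begin{equation}\label{primal}
\tilde u_{k+1}=u_k-h_kF^\top v_{k+1}-h_{k+1}\delta^{k+1}+f_k,
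\end{equation}
where
\[
f_k=(h_k/h_{k+1}-1)u_k-h_{k+1}\bigl(\nabla l(x^k)-\nabla l(x^*)\bigr)+(h_k-h_{k+1})F^\top v_{k+1}.
\]
The sequences $v_k$ and $h_ku_k$ are bounded. By Assumption \ref{a1} and \eqref{ratio}, for large $k$,
\begin{equation}\label{f}
\|f_k\|\le Mh_k^2(1+\|u_k\|)\le Mh_k,\qquad
\ip{f_k}{u_k}\le-ch_k^2\|u_k\|^2+Mh_k^2.
\end{equation}
We repeatedly use the inequality $\frac12\|z'\|^2-\frac12\|z\|^2\le\ip{z'}{z'-z}$.

\begin{lemma}\label{lem:energy}
Let $(a_k,b_k)$ be the value of an admissible orbit at time $\theta_k$.
\begin{enumerate}
\item[(a)] With constants independent of the orbit, $a_{k+1}=a_k-h_kF^\top b_{k+1}+O(h_k^2)$ and
\[
\tfrac12\|v_{k+1}-b_{k+1}\|^2-\tfrac12\|v_k-b_k\|^2
\le h_k\ip{F(u_k-a_k)}{v_{k+1}-b_{k+1}}+Mh_k^2(1+\|a_k\|^2).
\]
\item[(b)] Put $V_k=\|u_k-a_k\|^2+\|v_k-b_k\|^2$. With constants depending on the orbit, for large $k$,
\[
V_{k+1}\le(1-ch_k^2)V_k-2h_{k+1}\ip{u_k-a_k}{\delta^{k+1}}+Mh_k^2(1+\|\delta^{k+1}\|^2).
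\]
\item[(c)] There is $\alpha>0$ with $\sup_k\ex\exp(\alpha\|u_k\|^2)<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{lem:geo}(c), admissible orbits have uniformly bounded first and second derivatives. This gives the formula for $a_{k+1}$, and also $b_{k+1}=b_k+h_kGa_k+O(h_k^2)$. By \eqref{dual} with $z=b_{k+1}$, the left side of the inequality is at most
\[
h_k\ip{F(u_k-a_k)}{v_{k+1}-b_{k+1}}+h_k\ip{Fa_k}{v_{k+1}^\perp}-s\kappa\Delta_{k+1}^2+Mh_k^2.
\]
By \eqref{adm}, $\ip{Fa_k}{v_{k+1}^\perp}\le\|Fa_k\|\Delta_{k+1}$. Young's inequality finishes the proof.

(b) For large $k$ we have $x^*+h_{k+1}a_{k+1}/s\in\XC$, so $\|u_{k+1}-a_{k+1}\|\le\|\tilde u_{k+1}-a_{k+1}\|$. Expand the square by \eqref{primal} and add twice the inequality in (a). The terms containing $F(u_k-a_k)$ cancel. The squared increment is at most $Mh_k^2(1+\|\delta^{k+1}\|^2)$. Finally, $a_k$, $b_k$ and $v_k$ are bounded, so \eqref{f} gives $\ip{f_k+O(h_k^2)}{u_k-a_k}\le-ch_k^2V_k+Mh_k^2$.

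(c) Apply (b) to the zero orbit and take $\alpha=c/(16\sigma^2)$. By Cauchy--Schwarz and \eqref{subg}, for large $k$,
\[
\ex_k\exp(\alpha V_{k+1})\le\exp\bigl((1-ch_k^2/2)\alpha V_k+Mh_k^2\bigr).
\]
By Jensen's inequality, the finite numbers $m_k=\log\ex\exp(\alpha V_k)$ satisfy $m_{k+1}\le(1-ch_k^2/2)m_k+Mh_k^2$. They are therefore bounded.
\end{proof}

\subsection{Confinement to the envelope with high probability}
Let $\mathcal E_n(\eta)$ be the event that, for all $n/2\le i\le j\le n$,
\begin{equation}\label{good}
h_j\|u_j\|^2\le\eta,\qquad
\Bigl\|\sum_{k=i}^{j-1}h_{k+1}\delta^{k+1}\Bigr\|\le\eta(1+\theta_j-\theta_i).
\end{equation}
The main step is the following deterministic statement.

\begin{lemma}\label{lem:det}
For every $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that $\dist((u_n,v_n),\KC)\le\varepsilon$ on $\mathcal E_n(\eta)$ for all $n\ge n_0$.
\end{lemma}
\begin{proof}
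Otherwise there are indices $n\to\infty$, numbers $\eta=\eta_n\to0$, and a realization in $\mathcal E_n(\eta)$ for each $n$, such that the distance exceeds $\varepsilon$. All limits below are taken along this sequence. We may enlarge $\eta$ so that $\eta\ge h_n$.

On $[n/2,n]$ we have $h_k\asymp h_n$. By \eqref{good}, both $x^k-x^*$ and $\beta_{k+1}\delta^{k+1}$ tend to zero uniformly for $n/2\le k<n$. The projection onto $\XC$ is therefore inactive. Moreover $\|f_k\|\le M\eta h_k$ by \eqref{f}. Hence
\begin{equation}\label{path}
u_j=u_i-\sum_{k=i}^{j-1}h_kF^\top v_{k+1}+O\bigl(\eta(1+\theta_j-\theta_i)\bigr),\qquad n/2\le i\le j\le n.
\end{equation}

\emph{Step 1: the error comes within bounded distance of $\TC$.}
Let $[i,j]$ have duration between $1$ and $2$. By \eqref{path}, $\|u_k-u_i\|\le M$ on this interval. Suppose that $R=\dist(u_i,\TC)>0$, and write $u_i=\bar u+Re$ with $\bar u=\Pi_{\TC}u_i$. The unit vector $e$ lies in $\TC^\circ$ and is orthogonal to $\bar u$. Choose $z\in\CC$ with $F^\top z=c_0e$. Then $\ip{Fu_i}z=c_0R$ and $\ip{F\bar u}{v_{k+1}}\le\|F\bar u\|\Delta_{k+1}$. So \eqref{dual} yields
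\begin{align*}
\tfrac12\|v_{k+1}-z\|^2-\tfrac12\|v_k-z\|^2
&\le h_k\ip{Fu_k}{v_{k+1}-z}-s\kappa\Delta_{k+1}^2\\
&\le Rh_k\bigl(\ip{Fe}{v_{k+1}}-c_0\bigr)+Mh_k+Mh_k^2\|\bar u\|^2.
\end{align*}
The last term is at most $M\eta h_k$. Summing gives $\sum_{k=i}^{j-1}h_k\ip{Fe}{v_{k+1}}\ge c_0-M/R$. By \eqref{path},
\[
\dist(u_j,\TC)\le\|u_j-\bar u\|\le R+\ip e{u_j-u_i}+M/R\le R-c_0+M\eta+M/R.
\]
Thus, above a fixed level, the distance to $\TC$ falls by at least $c_0/2$ over each such interval. It changes by at most $M$ within an interval. It starts below $Mh_n^{-1/2}$, and $[n/2,3n/4]$ has duration at least $cnh_n\ge c/h_n$. We conclude that $\dist(u_k,\TC)\le M$ on $[3n/4,n]$.

\emph{Step 2: there is a long interval with almost no dissipation.}
Let $T=\eta^{-1/3}$. Then $T\to\infty$, $\eta T^2\to0$ and $T\le h_n^{-1/3}$. Choose $i_0\ge3n/4$ so that $[i_0,n]$ has duration between $T$ and $T+1$. From now on, $\bar u=\Pi_{\TC}u_{i_0}$. Define
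\[
w_k=u_{i_0}-\sum_{j=i_0}^{k-1}h_jF^\top v_{j+1},\qquad
W_k=\tfrac12\|w_k-\bar u-u^\circ\|^2+\tfrac12\|v_k\|^2.
\]
We have $W_{i_0}\le M$ by Step 1 and $\|w_k-u_k\|\le M\eta T$ by \eqref{path}. Expanding the squares and then using Lemma \ref{lem:geo}(b),
\begin{align*}
W_{k+1}-W_k
&\le h_k\ip{F(\bar u+u^\circ)}{v_{k+1}}-\ip{\nu_k}{v_{k+1}}+M\eta Th_k\\
&\le-g_k+Mh_k(1+\|\bar u\|)\Delta_{k+1}+M\eta Th_k,
\end{align*}
where $g_k=\ip{\nu_k}{v_{k+1}}+h_k\|v_{k+1}^\perp\|$. By \eqref{dual}, this quantity satisfies
\begin{equation}\label{g}
g_k\ge\max\Bigl\{s\kappa\Delta_{k+1}^2,\ h_k\|v_{k+1}^\perp\|,\ \rho\|P\nu_k\|,\ \max_{z\in\CC}\ip{\nu_k}z\Bigr\}.
\end{equation}
Young's inequality now gives $W_{k+1}-W_k\le-g_k/2+M\eta Th_k$. The error terms have sum $O(\eta T^2)$. Hence $W_k\le M$ on $[i_0,n]$, and $\sum g_k\le M$. Split $[i_0,n]$ into $\lfloor\sqrt T\rfloor$ intervals of comparable duration. One of them, $[i_1,i_2]$, satisfies
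\begin{equation}\label{quiet}
\theta_{i_2}-\theta_{i_1}\to\infty,\qquad\sum_{k=i_1}^{i_2-1}g_k\to0.
\end{equation}

\emph{Step 3: on this interval the iterates follow an admissible orbit.}
The points $\zeta_k=(w_k-\bar u,Pv_k)$ are bounded. Since $G\bar u=0$, the recursions for $w_k$ and $v_k$, together with \eqref{g}, give
\[
\zeta_{k+1}=\Phi_{h_k}\zeta_k+O(g_k+\eta Th_k).
\]
Pass to a subsequence along which $\zeta_{i_1}$ converges, and let $(a(\theta),b(\theta))$ be the orbit that starts at the limit. Since $\Phi$ is orthogonal, \eqref{quiet} implies
\[
(u_k-\bar u,Pv_k)=(a,b)(\theta_k-\theta_{i_1})+o(1)\qquad\text{uniformly on }[i_1,i_2].
\]
By \eqref{g} and \eqref{quiet}, for every fixed $\theta\ge0$ we can choose indices $k(\theta)\in(i_1,i_2]$ with
\[
\theta_{k(\theta)}-\theta_{i_1}\to\theta,\qquad v_{k(\theta)}^\perp\to0,\qquad\Delta_{k(\theta)}\to0.
\]
Hence $b(\theta)\in\CC$ for $\theta\ge0$, and so for all $\theta$ by almost periodicity.

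For the second condition in \eqref{adm}, fix $z\in\CC$. By \eqref{g},
\[
h_k\ip{Fu_k}{z^\perp}=\ip{v_{k+1}^\perp-v_k^\perp}z+\ip{\nu_k-P\nu_k}z
\le\ip{v_{k+1}^\perp-v_k^\perp}z+Mg_k.
\]
Sum over $k(\theta)\le k<k(\theta')$, where $0\le\theta<\theta'$, and divide by the duration. This gives
\[
\limsup_n\ip{F\bar u}{z^\perp}+\frac1{\theta'-\theta}\int_\theta^{\theta'}\ip{Fa(t)}{z^\perp}\,dt\le0.
\]
Letting $\theta'\downarrow\theta$ and using almost periodicity, we obtain
\[
\limsup_n\ \sup_{\theta\in\RR}\ip{F(\bar u+a(\theta))}{z^\perp}\le0.
\]
Under (P), apply this to the finitely many vertices of $\CC$ outside $E$. By Lemma \ref{lem:geo}(b), there are $t_n\to0$ such that the orbit $(\bar u+t_nu^\circ+a(\theta),b(\theta))$ is admissible. Under (Q) this holds with $t_n=0$.

\emph{Step 4: the iterates stay near that orbit until time $n$.}
Let $(a_k,b_k)$ be its value at $\theta_k-\theta_{i_1}$, and put $W_k'=\frac12\|w_k-a_k\|^2+\frac12\|v_k-b_k\|^2$. Then $W'_{k(0)}\to0$. On $[k(0),n]$ we have $\|w_k-a_k\|\le M$ and $h_k(1+\|a_k\|^2)\le M\eta$. Lemma \ref{lem:energy}(a) therefore gives
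\[
W'_{k+1}-W'_k\le h_k\ip{F(u_k-w_k)}{v_{k+1}-b_{k+1}}+M\eta h_k\le M\eta Th_k.
\]
So $W_n'\to0$. Since $u_n-w_n\to0$, we get $\dist((u_n,v_n),\KC)\to0$, a contradiction.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:hp}}
By Lemma \ref{lem:energy}(c), the first condition in \eqref{good} fails at a given $j$ with probability at most $M\exp(-c\eta/h_n)$. For the second, note that $\sum_{k=i}^{j-1}h_{k+1}^2\le Mh_n(\theta_j-\theta_i)$. By \eqref{subg} and Chernoff's bound in each coordinate, it fails at a given pair $(i,j)$ with probability at most $2d\exp(-c\eta^2/h_n)$. Since $1/h_n\ge cn^{1/4}$, a union bound gives, for each fixed $\eta$,
\begin{equation}\label{goodprob}
\Prob(\mathcal E_n(\eta))\ge1-M\exp(-c/h_n).
\end{equation}
Lemma \ref{lem:det} now proves the first assertion.

For the objective, write $x=x^*+w$. Since $\nabla l(x^*)=-F^\top y^*$,
\[
\Psi(x)-\Psi(x^*)=\bigl[l(x)-l(x^*)-\ip{\nabla l(x^*)}w\bigr]+\max_{y\in\YC}\ip{y-y^*}{Fx^*+Fw}.
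\]
The bracket lies in $[0,L\|w\|^2/2]$. By \eqref{growth}, the maximum exceeds $\max_{z\in\CC}\ip z{Fw}$ by an amount in $[0,\|Fw\|^2/(4\kappa)]$. Thus
\begin{equation}\label{obj}
\sqrt{s/\beta_n}\,\bigl(\Psi(x^n)-\Psi(x^*)\bigr)=\max_{z\in\CC}\ip z{Fu_n}+O(h_n\|u_n\|^2).
\end{equation}
The first term on the right is Lipschitz in $u_n$, and the second is $O(\eta)$ on $\mathcal E_n(\eta)$. The second assertion follows after decreasing $\varepsilon$ and $\eta$. \qed

\subsubsection{Proof of Theorem \ref{thm:sharp}}
Take a unit vector $e\in\TC^\circ$. By Lemma \ref{lem:geo}(c), $\ip eu\le D_y$ on $\UC$. Choose $i$ so that $[i,n]$ has duration between $1$ and $2$, and put $\Xi=-\sum_{k=i}^{n-1}h_{k+1}\ip e{\delta^{k+1}}$. This variable is Gaussian, has variance of order $h_n$, and is independent of $u_i$.

If the projection onto $\XC$ is inactive on the interval, then \eqref{primal} and \eqref{f} give $\ip e{u_n}\ge\Xi-\|u_i\|-M_0$ for a constant $M_0$. By Lemma \ref{lem:energy}(c), there is $R$ with $\Prob(\|u_i\|\le R)\ge1/2$ for all $i$. The event $\{\|u_i\|\le R,\ \Xi>R+M_0+D_y+\varepsilon\}$ thus has probability at least $\exp(-M/h_n)$.

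An active projection requires $\|x^k-x^*\|\ge c$ or $\beta_{k+1}\|\delta^{k+1}\|\ge c$ for some $k\in[i,n)$. This has probability at most $Mn\exp(-c/h_n^2)$, which is negligible in comparison. \qed

\subsection{The almost sure cluster set}
\subsubsection{Proof of Theorem \ref{thm:as}}
By Theorem \ref{thm:hp}, \eqref{goodprob} and the Borel--Cantelli lemma, almost surely $\dist(u_k,\UC)\to0$ and $h_k\|u_k\|^2\to0$. In particular $x^k\to x^*$, and every cluster point lies in $\UC$. In view of \eqref{obj}, it remains to show that every point of $\UC$ is a cluster point.

Fix $(u,v)\in\KC$, $\varepsilon>0$ and $k_0$. Let $\mathcal B$ be the event that, for all $k\ge k_0$, we have $\|u_k-u\|\ge2\varepsilon$ and $x^k$ lies in the neighborhood from Assumption \ref{a4}. Since $\UC$ is separable and cluster sets are closed, it suffices to prove that $\Prob(\mathcal B)=0$.

Apply Lemma \ref{lem:energy}(b) to $(a_k,b_k)=\Phi_{\theta_k}(u,v)$, and set
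\[
S_k=\sqrt{1+V_k},\qquad\psi_k=(u_k-a_k)/S_k,\qquad X_k=h_{k+1}\ip{\psi_k}{\delta^{k+1}}.
\]
Then $\|\psi_k\|\le1$. By concavity of the square root, for large $k$,
\begin{equation}\label{S}
S_{k+1}\le S_k-X_k+Mh_{k+1}^2(1+\|\delta^{k+1}\|^2).
\end{equation}
For large $n$, let $\mathcal I_n$ be the shortest interval starting at $n$ with $\sum_{k\in\mathcal I_n}h_{k+1}^2\ge1$. This sum is at most $2$. By \eqref{ratio}, $h_k\asymp h_n$ on $\mathcal I_n$, so its duration tends to infinity. All sums and products below run over $\mathcal I_n$.

\emph{On $\mathcal B$ the variance is bounded below.}
By almost periodicity, every time interval of some fixed length contains a subinterval of fixed positive length on which $\|a(\theta)-u\|\le\varepsilon$. The indices with $\|a_k-u\|\le\varepsilon$ therefore contribute at least $c$ to $\sum h_{k+1}^2$. On $\mathcal B$, these indices have $\|u_k-a_k\|\ge\varepsilon$, and so $\|\psi_k\|^2\ge\varepsilon^2/(1+\varepsilon^2+D_y^2)$. By Assumption \ref{a4}, there is $c_1>0$ such that $\sum\ex_kX_k^2\ge c_1$ on $\mathcal B$ for all large $n$.

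\emph{The sum is bounded above.}
By Chebyshev's inequality for martingales, $\sum h_{k+1}^2\|\delta^{k+1}\|^2\le2\sigma^2+1$ outside an event of $\Prob_n$-probability $O(h_n^2)$. Fix $R$. Since $S_k\ge0$, inequality \eqref{S} provides $B=B(R)$ such that, on $\{S_n\le R\}$,
\begin{equation}\label{BA}
\Prob_n(\mathcal B)\le\Prob_n(\mathcal A_n)+O(h_n^2),\qquad
\mathcal A_n=\Bigl\{\sum X_k\le B,\ \sum\ex_kX_k^2\ge c_1\Bigr\}.
\end{equation}

\emph{The two bounds cannot both hold with probability near one.}
Fix $\gamma>0$ with $\gamma B-\gamma^2c_1/2\le-1$, and let
\[
Z=\prod\frac{\exp(\gamma X_k)}{\ex_k\exp(\gamma X_k)}.
\]
Then $\ex_nZ=1$. The denominators are at least $1$, so \eqref{subg} gives $\ex_nZ^2\le\exp(8\gamma^2\sigma^2)$. Taylor expansion and Assumption \ref{a2} give $\log\ex_k\exp(\gamma X_k)=\frac12\gamma^2\ex_kX_k^2+O(h_k^3)$. Hence $Z\le1/2$ on $\mathcal A_n$ for large $n$. By Cauchy--Schwarz,
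\[
\tfrac12\le\ex_n[Z\mathbf 1_{\mathcal A_n^c}]\le\exp(4\gamma^2\sigma^2)\,\Prob_n(\mathcal A_n^c)^{1/2}.
\]

By \eqref{BA}, $\Prob_n(\mathcal B)$ is thus bounded away from $1$ on $\{S_n\le R\}$ for large $n$. L\'evy's zero-one law says that $\Prob_n(\mathcal B)\to1$ almost surely on $\mathcal B$. As $R$ was arbitrary, $S_n\to\infty$ almost surely on $\mathcal B$. But $\sup_n\ex S_n<\infty$ by Lemma \ref{lem:energy}(c). Fatou's lemma gives $\Prob(\mathcal B)=0$. \qed

\subsection{Dependence on the penalty matrix}
\subsubsection{Proof of Theorem \ref{thm:l1}}
The orbit through $(u,v)$ has
\[
b_j(\theta)=\sum_iq_i(j)\bigl(\ip{q_i}v\cos\omega_i\theta+\ip{p_i}u\sin\omega_i\theta\bigr).
\]
It is admissible if and only if $|y_j^*+b_j(\theta)|\le\lambda$ for all $j\in J$ and all $\theta$.

(a) Taking $v=0$ shows that $\PC\subset\UC$. If the $\omega_i$ are rationally independent, Kronecker's theorem gives
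\[
\sup_\theta b_j(\theta)=-\inf_\theta b_j(\theta)=\sum_i|q_i(j)|\sqrt{\ip{q_i}v^2+\ip{p_i}u^2}.
\]
Admissibility requires this to be at most $\lambda_j$, so $u\in\PC$.

(b) Take $u=\lambda_{j_0}\sum_iq_i(j_0)p_i$ and $v=0$. The matrix $(q_i(j))$ is orthogonal, so constraint $j_0$ of $\PC$ is tight at $u$. By Cauchy--Schwarz, for every $j\in J$,
\[
\sup_\theta|b_j(\theta)|\le\lambda_{j_0}\sum_i|q_i(j)q_i(j_0)|\le\lambda_{j_0}.
\]
Suppose that both inequalities are equalities. Then $|q_i(j)|=|q_i(j_0)|\ne0$ for all $i$. Moreover, the closure of the curve $(\omega_i\theta)_i$ modulo $2\pi$ contains a point $\phi$ with every $\phi_i\in\pi/2+\pi\ZZ$. The relation gives $\sum n_i\phi_i\in2\pi\ZZ$, while the odd sum gives $\sum n_i\phi_i\in\pi/2+\pi\ZZ$. This is impossible. Hence $\sup|b_j|<\lambda_j$ for every $j\in J$, and $(1+t)u\in\UC\setminus\PC$ for small $t>0$. \qed

\subsubsection{Proof of Theorem \ref{thm:disc}}
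Here $x^*=0$, $y^*=0$, $\CC=[-\lambda,\lambda]^d$ and $G=F$.

(a) The sets $\KC(F)$ are uniformly bounded by Lemma \ref{lem:geo}(c), and they are defined by conditions that are closed in $(F,u,v)$. So $\UC(F)$ is upper semicontinuous. Almost every $F$ has rationally independent, and hence distinct, singular values. At such an $F$ the singular vectors are continuous up to sign, so $\UC(F')\supset\PC(F')\to\PC(F)=\UC(F)$ as $F'\to F$. This proves continuity at $F$.

Now consider the matrices for which all $q_i(j)$ are nonzero and $\omega_1/\omega_2$ is the ratio of an even integer to an odd one. They are dense, and they satisfy $\UC\ne\PC$ by Theorem \ref{thm:l1}(b). Each is a limit of matrices with the same singular vectors and rationally independent singular values. All of these have envelope $\PC$.

(b) We have $\UC(I)=[-\lambda,\lambda]^d$, so $\Gamma(I)=\lambda^2d$. Let $H$ be a Hadamard matrix of order $d/2$, scaled to be orthogonal, and set
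\[
Q=\frac1{\sqrt2}\begin{pmatrix}I&-H^\top\\H&I\end{pmatrix},\qquad F=Q\operatorname{diag}(\omega)Q^\top,
\]
with rationally independent $\omega_i$ close to $1$. The matrix $Q$ is orthogonal. Its diagonal entries equal $1/\sqrt2$, and its off-diagonal blocks have entries $\pm1/\sqrt d$. For $u\in\UC(F)=\PC$ we get $\|Q^\top u\|_\infty\le\sqrt2\lambda$ and $\|Q^\top u\|_1\le2\lambda\sqrt d$. Thus $\|u\|^2\le2^{3/2}\lambda^2\sqrt d$, and
\[
\Gamma(F)=\lambda\max_{u\in\UC(F)}\|Fu\|_1\le2^{3/4}\|F\|\lambda^2d^{3/4}.
\]
Let all $\omega_i$ tend to $1$. \qed

\section{Examples}
\textbf{Lasso.} Let $F=I$ and $r=\lambda\|\cdot\|_1$, so that $y^*=-\nabla l(x^*)$. The conditions \eqref{adm} separate by coordinates, and $\UC$ is a product. Its $j$-th factor is $[-\lambda_j,\lambda_j]$ if $|y_j^*|<\lambda$. It is $\RR$ if $x_j^*\ne0$, and it is the half-line $\RR_+y_j^*$ in the remaining, degenerate case. A factor of the first kind contributes $(\lambda+|y_j^*|)\lambda_j=\lambda^2-|y_j^*|^2$ to $\Gamma$, and the others contribute zero. This proves \eqref{lasso}.

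\textbf{Nuclear norm.} If $F=I$ and (Q) holds, then $b(\theta)=v\cos\theta+Pu\sin\theta$. Evaluating at $\theta=\pm\pi/2$, and conversely taking $v=0$, gives $\UC=(\CC\cap-\CC)+E^\perp$. For $r=\lambda\|\cdot\|_*$ this is the set of matrices $u$ with $\|y^*_{22}\pm u_{22}\|_{\rm op}\le\lambda$. Here the subscript denotes the block orthogonal to the row and column spaces of $x^*$.

\textbf{Graph-guided penalties.} The entries of $Fx^k$ are generally not exactly zero. The envelope supplies a threshold that uses only known parameters. The rows of $F$ may be dependent, as they are for a graph with cycles.

\begin{corollary}
Let $r=\lambda\|\cdot\|_1$ and $F\ne0$, and assume strict complementarity. With probability at least $1-M\exp(-c/\sqrt{\beta_k})$,
\[
\bigl\{j:|(Fx^k)_j|\le2\lambda\|F\|\sqrt{\beta_k/s}\bigr\}=\{j:(Fx^*)_j=0\}.
\]
\end{corollary}
\begin{proof}
The right side is $J$. For $j\in J$ and an admissible orbit through $(u,v)$, the trigonometric sum $y_j^*+b_j(\theta)$ is bounded by $\lambda$ and has frequencies at most $\|F\|$. Bernstein's inequality for functions of exponential type gives $|(Fu)_j|=|\dot b_j(0)|\le\lambda\|F\|$. Apply Theorem \ref{thm:hp} for $j\in J$, and \eqref{goodprob} for $j\notin J$.
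\end{proof}

\textbf{Fused lasso.} Let $(Fx)_j=x_j-x_{j+1}$ and $r=\lambda\|\cdot\|_1$, and assume strict complementarity. Then $F_J$ is block diagonal, so $\UC$ is a product over the maximal runs on which $x^*$ is constant. Consider a run of length $N\ge2$, indexed by $1,\dots,N$. Expand a vector on it as
\[
u(j)=\sum_{i=0}^{N-1}\hat u_i\cos\frac{\pi i(j-1/2)}N.
\]

\begin{corollary}
If $N$ is a prime or a power of two, the factor of $\UC$ that belongs to the run is the polyhedron
\[
\Bigl\{u:\ \sum_{i=1}^{N-1}|\hat u_i|\,\Bigl|\sin\frac{\pi ij}N\Bigr|\le\lambda-|y_j^*|\ \text{ for }1\le j<N\Bigr\}.
\]
For every other $N$, the factor is strictly larger than this polyhedron when $y_1^*=\dots=y_{N-1}^*=0$.
\end{corollary}
\begin{proof}
The singular triples of the block are, for $1\le i<N$,
\[
\omega_i=2\sin\frac{\pi i}{2N},\qquad
q_i(j)=\sqrt{\frac2N}\sin\frac{\pi ij}N,\qquad
p_i(j)=\sqrt{\frac2N}\cos\frac{\pi i(j-1/2)}N.
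\]
The polyhedron is therefore $\PC$. Let $\zeta$ be the root of unity with argument $\pi/(2N)$, so that $\omega_{N-j}=\zeta^j+\zeta^{-j}$. A rational relation among the $\omega_i$ gives a nonzero rational polynomial that vanishes at $\zeta$, has degree at most $2N-2$, and has no term in $X^{N-1}$. If $N$ is a power of two, this is impossible because $\zeta$ has degree $2N$. If $N$ is an odd prime, the minimal polynomial of $\zeta$ is $\sum_{t=0}^{N-1}(-X^2)^t$. It has degree $2N-2$ and a nonzero term in $X^{N-1}$, so again no relation exists. Theorem \ref{thm:l1}(a) applies.

Otherwise $N=pN'$ with $p$ an odd prime and $N'\ge2$. Then
\[
\sum_{t=0}^{p-1}2\sin\frac{\pi(1+4N't)}{2N}=0,
\]
because the angles are spaced by $2\pi/p$. No number $1+4N't$ is divisible by $N$, so each of the $p$ terms is some $\pm\omega_i$. This is an integer relation whose coefficients have an odd sum. Since $q_i(1)\ne0$ for all $i$, Theorem \ref{thm:l1}(b) applies with $j_0=1$.
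\end{proof}
The first resonant length is $N=6$, where $\omega_1+\omega_3=\omega_5$.

\section{Conclusions}
With a constant dual step and a vanishing primal step, the rescaled error of SPDHG is confined to the oscillations that fit inside the dual set, and it approaches each of them infinitely often. This gives the exact almost sure error of the last iterate and a high-probability bound whose exponent has the sharp order. The size of the error is independent of the noise, but it is sensitive to the arithmetic of the penalty matrix.

The results are asymptotic and concern the unaveraged iterates. We have not quantified how long it takes to fill the envelope. Nor have we treated non-polyhedral regularizers at solutions where strict complementarity fails.

\begin{thebibliography}{99}
\bibitem{AnLu} J. An and J. Lu. Convergence of two-timescale gradient descent ascent dynamics: finite-dimensional and mean-field perspectives. arXiv:2501.17122, 2025.
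\bibitem{DS} C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. \emph{J. Funct. Anal.}, 13, 1973.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.}, 52, 2024.
\bibitem{DuchiRuan} J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 49, 2021.
\bibitem{HeYouYuan} B. He, Y. You and X. Yuan. On the convergence of primal-dual hybrid gradient algorithm. \emph{SIAM J. Imaging Sci.}, 7, 2014.
\bibitem{Hemmer} P. C. Hemmer. \emph{Dynamic and Stochastic Types of Motion in the Linear Chain}. Thesis, Trondheim, 1959.
\bibitem{Laguel} Y. Laguel, N. S. Aybat and M. G\"urb\"uzbalaban. High probability and risk-averse guarantees for a stochastic accelerated primal-dual method. arXiv:2304.00444, 2023.
\bibitem{DSEG} Last-iterate central limit theorems for stochastic extragradient with variable stepsize scaling in bilinear saddle-point optimization. arXiv:2612.18494, 2026.
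\bibitem{MP05} A. Mokkadem and M. Pelletier. The compact law of the iterated logarithm for multivariate stochastic approximation algorithms. \emph{Stoch. Anal. Appl.}, 23, 2005.
\bibitem{MP06} A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, 16, 2006.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
\bibitem{Pelletier} M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.}, 78, 1998.
\bibitem{Qiao} L. Qiao, T. Lin, Q. Qin and X. Lu. On the iteration complexity analysis of stochastic primal-dual hybrid gradient approach with high probability. arXiv:1801.06934, 2018.
\bibitem{ShamirZhang} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
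\bibitem{Zhao} R. Zhao. Accelerated stochastic algorithms for convex-concave saddle-point problems. arXiv:1903.01687, 2019.
\bibitem{Zheng} T. Zheng, J. Li and A. M.-C. So. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.
\bibitem{ZhuChan} M. Zhu and T. Chan. An efficient primal-dual hybrid gradient algorithm for total variation image restoration. UCLA CAM Report 08-34, 2008.
\end{thebibliography}

\end{document}
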